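\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\st}{\quad\text{s.t.}\quad}
\newcommand{\Houdini}{$\ell_1$-\textsc{Houdini}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}

\title{A Short Termination Proof for a Primal-Dual Homotopy Method\\
in $\ell_\infty$-Constrained $\ell_1$-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brauer, Lorenz and Tillmann proved that their homotopy algorithm
\Houdini{} minimizes $\norm{x}_1$ subject to
$\norm{Ax-b}_\infty\le\delta$ in finitely many steps. We give a short
proof from first principles. It rests on one observation, used twice:
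primal-dual pairs with the same signs can exchange their dual vectors.
The proof needs no theorem of the alternative, no duality theorem and
no theory of polyhedra or parametric programming. It covers every
feasible instance, including $\delta=0$, and every way of breaking ties
in the subproblems. The description of the solution path and the
original theorem of the alternative follow as corollaries.
\end{abstract}

\section{Introduction}

Several standard models of sparse recovery take the form
\begin{equation}\label{eq:P}\tag{P$_\delta$}
  \min_{x\in\R^n}\ \norm{x}_1\st\norm{Ax-b}_\infty\le\delta,
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$ and $\delta\ge0$. Examples are
Basis Pursuit~\cite{CDS}, where $\delta=0$, and the Dantzig
selector~\cite{CT}, where $A$ is a Gram matrix. The algorithm
\Houdini{} of Brauer, Lorenz and Tillmann~\cite{BLT} starts with the
bound $\norm{b}_\infty$, for which $x=0$ is optimal, and lowers it
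to~$\delta$ by alternating between two linear programs. The first
chooses a dual certificate for the current point. The second lowers the
bound as far as that certificate allows. The main result
of~\cite{BLT}, Theorem~2.4 there, says that this process stops after
finitely many iterations at a solution of~\eqref{eq:P}, without any
rank, uniqueness or nondegeneracy assumption.

We give a simpler proof of this theorem. Of the two optimality
conditions, one depends on the primal vector only through its signs,
and the other depends on the dual vector only through its signs. So one
certificate per sign pattern is enough. This reduces the proof of
progress to comparing finitely many affine functions of one variable.
It also shows that no sign pattern occurs twice during the algorithm.

Earlier work is discussed in Subsection~\ref{sec:related}, and
Subsection~\ref{sec:notation} collects notation.
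Section~\ref{sec:main} contains the algorithm and the whole proof.
Section~\ref{sec:ext}, which the proof does not use, recovers the
solution path and the theorem of the alternative of~\cite{BLT}.

\subsection{Related Work}\label{sec:related}

We know of two existing routes to the theorem. We describe what each
requires and which ideas we borrow.

\subsubsection{Homotopy Methods for $\ell_1$-Minimization}

The proof in~\cite{BLT} sets up two systems of inequalities for
improving directions, in terms of four index sets, and transforms them
until Farkas' lemma applies (Lemma~2.1 there). It then matches the
systems with the two updates (Theorem~2.2), deduces that each step is
positive (Lemma~2.3), and counts primal supports, active sets and
signs. This last step assumes that equal dual subproblems are given
equal solutions. Our proof has no directions, does not use Farkas'
lemma, and makes no assumption on the solver. We use index sets only
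to quote the statements of~\cite{BLT}.

Counting sign patterns, which we retain, is a standard device for
homotopy methods; see also Mairal and Yu~\cite{MY}. Brauer's
thesis~\cite{Br} treats \Houdini{} further and gives exponential upper
and lower bounds on the number of iterations. For the Lasso and the
constrained Lasso, a poor choice of directions or certificates can
prevent termination~\cite{BCKM,HBL}, so independence of tie-breaking is
not automatic for such methods.

\subsubsection{Parametric Linear Programming}

Adler and Monteiro~\cite{AM} and Berkelaar, Roos and
Terlaky~\cite{BRT} compute the breakpoints and slopes of the value
function of a parametric linear program (LP) from auxiliary LPs over
optimal sets; see also \cite[Chapter~19]{RTV}. Once \eqref{eq:P} is
written as an LP, \Houdini{} can be read as a method of this kind, which
gives the second route. It builds on strong duality, on the piecewise
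linearity of the value function, and on descriptions of its one-sided
slopes and its intervals of linearity. We use none of these results,
and obtain piecewise linearity as a consequence. The comparison of
slopes in Lemma~\ref{lem:step} is, however, a familiar idea from that
theory and from the perturbation theory of LPs~\cite{MM}.

\subsubsection{Penalty Proofs of Duality}

Both routes take the existence of dual certificates from LP theory. We
prove it with a quadratic penalty, as McShane~\cite{Mc} did for the
multiplier rule and Korman, McCann and Seis~\cite{KMS} did for LP
duality. Passing to the limit in the multipliers is usually justified
by the closedness of finitely generated cones (see~\cite{Ka} for a
proof) or by a reduction to linearly independent vectors. Here the
exchange of certificates makes that step immediate. Our contribution
is the observation that this one rule suffices for existence, progress
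and termination.

\subsection{Notation}\label{sec:notation}

The rows of $A$ are $a_i^\top$ and its columns are $A_j$. The function
$\sign$ acts componentwise, with $\sign(0)=0$, and the \emph{pattern}
of a pair $(x,y)\in\R^n\times\R^m$ is $(\sign(x),\sign(y))$. For a
vector $x$ of any length, put
\begin{align*}
 \Sign(x)&=\{\xi:\norm{\xi}_\infty\le1,\
       \xi_j=\sign(x_j)\text{ whenever }x_j\ne0\}\\
       &=\{\xi:\norm{\xi}_\infty\le1,\ \xi^\top x=\norm{x}_1\}.
\end{align*}
By the first description, $\Sign(x)$ depends only on $\sign(x)$. By the
second, the relation $\xi\in\Sign(x)$ is preserved under limits in
$(\xi,x)$. We call $y\in\R^m$ \emph{dual feasible} if
$\norm{A^\top y}_\infty\le1$, and write
\[
  g_y(\lambda)=-b^\top y-\lambda\norm{y}_1 .
\]

\section{Homotopy Algorithm}\label{sec:main}

As in~\cite{BLT}, let $0\le\delta<\norm{b}_\infty$, since otherwise
$x=0$ is optimal. The theorem presupposes that \eqref{eq:P} is
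feasible, and we fix a feasible point~$\bar x$. The current value of the
bound is denoted by $\lambda\ge\delta$.

\subsection{Optimality Conditions and the Exchange Rule}

We call $(x,y)$ an \emph{optimal pair at $\lambda$}, and $y$ a
\emph{certificate} for $x$ at $\lambda$, if
\begin{equation}\label{eq:oc}
  -A^\top y\in\Sign(x)\qquad\text{and}\qquad Ax-b\in\lambda\Sign(y).
\end{equation}
In that case $x$ is feasible for (P$_\lambda$) and $y$ is dual
feasible. The usual weak duality computation justifies the name.

\begin{lemma}\label{lem:gap}
Let $x$ be feasible for \textup{(P$_\lambda$)} and let $y$ be dual
feasible. Then $g_y(\lambda)\le\norm{x}_1$, with equality if and only
if $(x,y)$ is an optimal pair at $\lambda$. In particular, the first
component of an optimal pair at $\lambda$ solves
\textup{(P$_\lambda$)}.
\end{lemma}

\begin{proof}
We have
\[
 \norm{x}_1-g_y(\lambda)
 =\sum_j\bigl(|x_j|+x_jA_j^\top y\bigr)
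 +\sum_i\bigl(\lambda|y_i|-y_i(a_i^\top x-b_i)\bigr).
\]
All terms are nonnegative, and they all vanish exactly when
\eqref{eq:oc} holds.
\end{proof}

Since $\Sign$ depends only on signs, the following holds by inspection.

\begin{quote}
\textbf{Exchange rule.} Suppose that $-A^\top v\in\Sign(z)$ and that
$(x,y)$ has the same pattern as $(z,v)$. Then $-A^\top v\in\Sign(x)$
and $\Sign(v)=\Sign(y)$. Hence, if $(x,y)$ is an optimal pair
at~$\lambda$, so is $(x,v)$.
\end{quote}

\subsection{Primal and Dual Updates}\label{sec:updates}

Given an optimal pair $(\hat x,\hat y)$ at $\lambda>\delta$, the
\emph{dual update} and the \emph{primal update} are, respectively,
\begin{align}
 &\max_{y}\ \norm{y}_1\st(\hat x,y)\text{ is an optimal pair at }
   \lambda,\label{eq:dual}\\
 &\max_{x,\,t}\ t\st(x,\hat y)\text{ is an optimal pair at }\lambda-t,
   \quad 0\le t\le\lambda-\delta.\label{eq:primal}
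\end{align}
Both maxima are attained. The feasible sets are closed and contain
$\hat y$ and $(\hat x,0)$, respectively. They are bounded because, by
Lemma~\ref{lem:gap}, every optimal pair $(x,y)$ at any $\mu\ge\delta$
satisfies
\[
  \norm{x}_1+(\mu-\delta)\norm{y}_1=g_y(\delta)\le\norm{\bar x}_1 .
\]

To see that these are the subproblems of~\cite{BLT}, write
\eqref{eq:oc} out in coordinates. Let $s=\sign(A\hat x-b)$ and
$c=A^\top\hat y$. Let $J_P$ and $I_D$ be the supports of $\hat x$ and
$\hat y$, and put $I_P=\{i:|a_i^\top\hat x-b_i|=\lambda\}$ and
$J_D=\{j:|c_j|=1\}$. As $\lambda>0$, the constraint in~\eqref{eq:dual}
reads
\begin{equation}\label{eq:dualLP}
\begin{aligned}
 -A_j^\top y&=\sign(\hat x_j)&&(j\in J_P),&\qquad
 |A_j^\top y|&\le1&&(j\notin J_P),\\
 s_iy_i&\ge0&&(i\in I_P),& y_i&=0&&(i\notin I_P),
\end{aligned}
\end{equation}
and $\norm{y}_1=s^\top y$ on this set. The first constraint
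in~\eqref{eq:primal} reads
\begin{equation}\label{eq:primalLP}
\begin{aligned}
 a_i^\top x-b_i&=(\lambda-t)\sign(\hat y_i)&&(i\in I_D),&\qquad
 |a_i^\top x-b_i|&\le\lambda-t&&(i\notin I_D),\\
 c_jx_j&\le0&&(j\in J_D),& x_j&=0&&(j\notin J_D).
\end{aligned}
\end{equation}
Thus \eqref{eq:dual} and \eqref{eq:primal} are the linear programs (14)
and (13) of~\cite{BLT}. The bound $t\ge0$, omitted there, does not
change the maximizers.

\subsection{A Finite Set of Certificates}

Among the pairs $(z,v)$ with $-A^\top v\in\Sign(z)$, choose one for
each pattern that occurs. Let $V$ be the set of second components of
the chosen pairs. It is a finite set of dual feasible vectors.

\begin{lemma}\label{lem:finite}
For every $\lambda\ge\delta$ there is an optimal pair $(x,v)$ at
$\lambda$ with $v\in V$.
\end{lemma}

If one grants that optimal pairs exist, as \cite{BLT} does, this lemma
is just the exchange rule. The following proof does not assume their
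existence.

\begin{proof}
Let $r(x)$ be the vector of signed constraint violations,
\[
 r_i(x)=\sign(a_i^\top x-b_i)\,\max\{|a_i^\top x-b_i|-\lambda,\,0\}.
\]
Then $Ax-b-r(x)\in\lambda\Sign(r(x))$, and $\frac12\norm{r(x)}_2^2$ has
gradient $A^\top r(x)$. For $p=1,2,\dots$, let $z^p$ minimize the
continuous coercive function $\norm{x}_1+\frac p2\norm{r(x)}_2^2$.
Since $r(\bar x)=0$, the minimum is at most $\norm{\bar x}_1$. Hence
$(z^p)$ is bounded and $r(z^p)\to0$.

The one-sided derivatives at $z^p$ along the coordinate axes are
nonnegative, which says that $-A^\top(p\,r(z^p))\in\Sign(z^p)$. So
$(z^p,p\,r(z^p))$ has the pattern of a chosen pair, and the exchange
rule gives $v^p\in V$ with
\[
 -A^\top v^p\in\Sign(z^p)\qquad\text{and}\qquad
 Az^p-b-r(z^p)\in\lambda\Sign(v^p).
\]
Pass to a subsequence along which $v^p$ is constant and $z^p$
converges. The limit pair satisfies~\eqref{eq:oc}.
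\end{proof}

\subsection{The Algorithm and Its Finite Termination}

\begin{quote}
\textbf{Algorithm 1} (\Houdini~\cite{BLT}). Set $x^0=0$ and
$\delta^0=\norm{b}_\infty$. For $k=1,2,\dots$:
\begin{enumerate}
\item Let $y^k$ be any solution of \eqref{eq:dual} with
      $\hat x=x^{k-1}$ and $\lambda=\delta^{k-1}$.
\item Let $(x^k,t^k)$ be any solution of \eqref{eq:primal} with
      $\hat y=y^k$ and $\lambda=\delta^{k-1}$.
\item Set $\delta^k=\delta^{k-1}-t^k$. If $\delta^k=\delta$, return
      $x^k$.
\end{enumerate}
\end{quote}

The pair $(0,0)$ is optimal at $\delta^0$. By induction, every step is
well defined and $(x^k,y^k)$ is an optimal pair at $\delta^k$. We first
show that each iteration lowers the bound.

\begin{lemma}\label{lem:step}
Let $(\hat x,\hat y)$ be an optimal pair at $\lambda>\delta$. If
$\hat y$ solves \eqref{eq:dual}, then the optimal value of
\eqref{eq:primal} is positive.
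\end{lemma}

\begin{proof}
For every dual feasible $v$,
\begin{equation}\label{eq:lines}
 g_{\hat y}(\lambda-t)-g_v(\lambda-t)
 =\bigl[\norm{\hat x}_1-g_v(\lambda)\bigr]
  +t\,\bigl[\norm{\hat y}_1-\norm{v}_1\bigr].
\end{equation}
By Lemma~\ref{lem:gap}, the first bracket is nonnegative. If it is
zero, then $v$ is feasible for \eqref{eq:dual}, so the second bracket is
nonnegative. In either case \eqref{eq:lines} is nonnegative for all
small $t>0$. As $V$ is finite, one $t\in(0,\lambda-\delta]$ works for
all $v\in V$.

Lemma~\ref{lem:finite} gives an optimal pair $(x,v)$ at $\lambda-t$
with $v\in V$. Then
$g_{\hat y}(\lambda-t)\ge g_v(\lambda-t)=\norm{x}_1$, so $(x,\hat y)$
is an optimal pair at $\lambda-t$ by Lemma~\ref{lem:gap}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0\le\delta<\norm{b}_\infty$ and let \eqref{eq:P} be feasible.
However the solutions of the subproblems are chosen, Algorithm~1 stops
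after at most $3^{m+n}$ iterations, and its output solves \eqref{eq:P}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, the bounds $\delta^k$ decrease strictly.
Suppose that $(x^k,y^k)$ and $(x^\ell,y^\ell)$ have the same pattern,
where $1\le k<\ell$. By the exchange rule, $(x^\ell,y^k)$ is an optimal
pair at $\delta^\ell\in[\delta,\delta^k)$. This contradicts the
maximality of $t^k$. Hence each of the $3^{m+n}$ patterns occurs at
most once, and the algorithm stops. Its last pair is optimal
at~$\delta$, so the output solves \eqref{eq:P} by Lemma~\ref{lem:gap}.
\end{proof}

\section{Extensions and Conclusion}\label{sec:ext}

The same tools describe the path that the algorithm traces. Part~(a)
below is from~\cite{BLT}, part~(b) is the counterpart of a known
property of the methods in~\cite{AM,BRT}, and part~(c) uses the idea
from~\cite{MY} of excluding opposite patterns.

\begin{corollary}
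Suppose that Algorithm~1 takes $K$ iterations, and let $f(\lambda)$ be
the optimal value of \textup{(P$_\lambda$)}.
\begin{enumerate}
\item[\textup{(a)}] For $1\le k\le K$ and
 $\lambda\in[\delta^k,\delta^{k-1}]$, the linear interpolant of $x^k$
 and $x^{k-1}$ solves \textup{(P$_\lambda$)}, with certificate $y^k$.
\item[\textup{(b)}] $K$ is the number of affine pieces of $f$ on
 $[\delta,\norm{b}_\infty]$. In particular, it does not depend on
 tie-breaking.
\item[\textup{(c)}] $K\le\frac12(3^m-1)(3^n-1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The feasible set of the $k$-th primal update is convex by
\eqref{eq:primalLP}, and it contains $(x^{k-1},0)$ and $(x^k,t^k)$.

(b) By (a), $f=g_{y^k}$ on $[\delta^k,\delta^{k-1}]$. If $g_{y^k}$ and
$g_{y^{k+1}}$ were the same function, then $(x^{k+1},y^k)$ would be an
optimal pair at $\delta^{k+1}$ by Lemma~\ref{lem:gap}, contrary to the
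maximality of $t^k$.

(c) For $k\ge1$ we have $\delta^k<\norm{b}_\infty$, so $x^k\ne0$, and
then $y^k\ne0$ by \eqref{eq:oc}. This leaves $(3^m-1)(3^n-1)$ patterns,
which come in opposite pairs. If $(x^\ell,y^\ell)$ had the pattern of
$(-x^k,-y^k)$, the exchange rule would make $(x^\ell,-y^k)$ an optimal
pair at $\delta^\ell$. This gives the contradiction
\[
 0<\norm{x^k}_1+\norm{x^\ell}_1
  =g_{y^k}(\delta^k)+g_{-y^k}(\delta^\ell)
  =-(\delta^k+\delta^\ell)\norm{y^k}_1\le0. \qedhere
\]
\end{proof}

We can also recover Theorem~2.2 of~\cite{BLT}, on which the original
proof was built. The hypothesis $\lambda>\delta$ is implicit there; for
$\lambda=\delta$, statement~(III) would hold trivially.

\begin{corollary}
Let $(\hat x,\hat y)$ be an optimal pair at $\lambda>\delta$. In the
notation of Subsection~\ref{sec:updates}, the following are equivalent.
\begin{enumerate}
\item[\textup{(I)}] Some $e\in\R^m$ satisfies $s^\top e>0$ and
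\[
\begin{aligned}
 A_j^\top e&=0&&(j\in J_P),&\qquad
 c_jA_j^\top e&\le0&&(j\in J_D\setminus J_P),\\
 s_ie_i&\ge0&&(i\in I_P\setminus I_D),& e_i&=0&&(i\notin I_P).
\end{aligned}
\]
\item[\textup{(II)}] No $d\in\R^n$ satisfies
\[
\begin{aligned}
 a_i^\top d&=-\sign(\hat y_i)&&(i\in I_D),&\qquad
 s_ia_i^\top d&\le-1&&(i\in I_P\setminus I_D),\\
 c_jd_j&\le0&&(j\in J_D\setminus J_P),& d_j&=0&&(j\notin J_D).
\end{aligned}
\]
\item[\textup{(III)}] $(\hat x,0)$ solves \eqref{eq:primal}.
\item[\textup{(IV)}] $\hat y$ does not solve \eqref{eq:dual}.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:step} says that (III) implies (IV). If (III) fails, then
$\hat y$ is a certificate at $\lambda-t$ for some $t>0$. For any $v$
feasible for \eqref{eq:dual}, Lemma~\ref{lem:gap} shows that the left
side of \eqref{eq:lines} is nonnegative and that the first bracket is
zero. Thus $\norm{v}_1\le\norm{\hat y}_1$, and (IV) fails.

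A feasible point of an LP is not optimal exactly when some direction
improves the objective and respects the equations and the tight
inequalities. Indeed, a short step along such a direction is feasible,
and any better feasible point supplies such a direction. In
\eqref{eq:dualLP} at $\hat y$, and in \eqref{eq:primalLP} at
$(\hat x,0)$, the tight inequalities are those indexed by
$J_D\setminus J_P$ and $I_P\setminus I_D$. For the dual update, the
directions in question are therefore the vectors $e$ in (I), so (I) is
equivalent to (IV). For the primal update, they are the positive
multiples of $(d,1)$ with $d$ solving the system in (II), so (II) is
equivalent to (III).
\end{proof}

In summary, the finite termination of \Houdini{} follows from weak
duality, compactness and the exchange rule. Like the original theorem,
Theorem~\ref{thm:main} concerns the outer iteration with exactly solved
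subproblems. Since any optimal solutions are allowed, it applies to
warm-started and randomized LP solvers as well.

\end{document}
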